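# Boosting in metric spaces: the optimal trade-off between accuracy and confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an estimator based on $m$ observations misses a parameter in a CAT($\kappa$) space by more than $\epsilon$ with probability at most $p$. Kim, Park and Bhattacharya (2025) boost it by taking the Fréchet median of $k$ independent copies. For $\kappa\le0$ their radius is $C_\alpha\epsilon$, and their exponent per copy has order $\alpha L$, where $L=\log(\alpha/p)$. From the same $km$ observations, and with no larger radius, we obtain an exponent of order

$$L\min\Big\{1,\ \alpha\sqrt{\min(m,L)}\Big\}.$$

We prove that this order is optimal for all $m$, all $\alpha<1/2$ and all $p\le\alpha/e$. The proof combines a fractional deletion inequality with a martingale inequality in tangent cones.

## 1 Introduction

Boosting turns an estimator that is usually accurate into one that fails with exponentially small probability. It costs additional observations and a larger error radius. This paper determines the best exchange rate between these two costs, up to universal constants.

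For $0<p<\alpha<1/2$, put

$$C_\alpha=\frac{1-\alpha}{\sqrt{1-2\alpha}},\qquad \psi(\alpha,p)=(1-\alpha)\log\frac{1-\alpha}{1-p}+\alpha\log\frac\alpha p .$$

Kim, Park and Bhattacharya (2025, Theorem 3.3) consider $k$ independent estimators in a CAT(0) space, each within $\epsilon$ of $\theta$ with probability at least $1-p$. They prove that the Fréchet median of these estimators satisfies

$$\mathbb P\big[d(\widehat\theta_{FMoE},\theta)>C_\alpha\epsilon\big]\le e^{-k\psi(\alpha,p)}. \tag{1}$$

For $\kappa>0$ their radius has an additional factor $\pi/2$, and the median is assumed to exist and to be localized almost surely. Their estimators come from $k$ disjoint blocks of $m$ observations.

For $p\le\alpha/e$, write

$$L=\log\frac\alpha p,\qquad \Psi=L\min\Big\{1,\ \alpha\sqrt{\min(m,L)}\Big\}. \tag{2}$$

The exponent $\psi$ lies between $\alpha L/e$ and $\alpha L$. Since $C_\alpha-1\sim\alpha^2/2$ as $\alpha\to0$, bound (1) deteriorates when little accuracy may be lost.

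Our contributions are as follows.

1. We raise the exponent to order $\Psi$ in every complete separable CAT($\kappa$) space, by evaluating the weak estimator on overlapping subsamples (Theorem 3.5). The gain over (1) has order $\min\{\alpha^{-1},\sqrt m,\sqrt L\}$.
2. We prove that no procedure has an exponent of larger order, even in Euclidean spaces (Theorem 3.7).
3. We derive the optimal sample size for a prescribed loss of accuracy, and a higher tolerance to outliers (Section 4).

## 2 Preliminaries

### 2.1 CAT($\kappa$) space

Throughout, $(\Theta,d)$ is a complete separable CAT($\kappa$) space in the sense of Bridson and Haefliger (1999). Balls are closed. The geometric facts we use are listed in Appendix A.

Fix $\alpha\in(0,1/2)$. If $\kappa\le0$, we call every $r>0$ *admissible*. If $\kappa>0$, we call $r$ admissible when $0<r<1/(\sqrt\kappa\,C_\alpha)$, which is the range used by Kim et al. For admissible $r$, set

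$$\rho(r)=\begin{cases}C_\alpha r,&\kappa\le0,\\ \kappa^{-1/2}\arcsin\big(C_\alpha\sin(\sqrt\kappa\,r)\big),&\kappa>0.\end{cases}$$

In the second case $\rho(r)<\frac\pi2C_\alpha r$.

### 2.2 Weak estimators

Let $X_1,\dots,X_n$ be independent, with $n=km$. For each $m$-element set $I\subseteq\{1,\dots,n\}$, let $\widehat\theta_I\in\Theta$ be a measurable function of $(X_i)_{i\in I}$. Our only statistical assumption is

$$\mathbb P\big[d(\widehat\theta_I,\theta)>\epsilon\big]\le p\quad\text{for every } I. \tag{3}$$

When one rule is applied to i.i.d. data, as in the applications of Kim et al., (3) is the same as their assumption on a single block. When $m=1$, it is their setting of $k$ arbitrary independent estimators.

### 2.3 Robust estimation and earlier work

Boosting by medians goes back to Nemirovsky and Yudin (1983). Minsker (2015) proved (1) in Hilbert spaces, and Lin et al. (2020) treated Riemannian manifolds. Hsu and Sabato (2016) covered arbitrary metric spaces, where their radius factors are at least $2$. Schötz (2025) gave tail bounds for Fréchet medians and transformed Fréchet means in Hadamard spaces.

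Taking a median over all $m$-element subsamples and applying the inequality of Hoeffding (1963) for U-statistics gives the exponent $\psi$ again. Minsker (2023) used overlapping blocks to improve constants in scalar mean estimation. Lugosi and Mendelson (2019), Yun and Park (2023) and Bartl et al. (2025) obtain strong bounds for means and Fréchet means. Those results use the structure of the mean, whereas here the weak estimator is arbitrary.

## 3 Main result: boosting weak estimators by fractional deletion

Let $M,s$ be positive integers, and let $\mathcal A$ be the family of $M$-element subsets of $\{1,\dots,sM\}$. We call the elements of $\{1,\dots,sM\}$ *cells*. For $a\in[0,\infty)^{sM}$, write $a(A)=\sum_{c\in A}a(c)$.

**Definition 3.1.** Given points $(y_A)_{A\in\mathcal A}$, a ball $B$ is *$(\sigma,q)$-supported* if there is $a\in[0,\infty)^{sM}$ with $\sum_ca(c)\le\sigma$ such that at most a fraction $q$ of the sets $A\in\mathcal A$ satisfy both $y_A\notin B$ and $a(A)<1$.

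Thus nearly all points outside $B$ can be blamed on a small total weight of cells.

**Lemma 3.2 (A common center for supported balls).** Let $1\le j\le s$ be an integer, $0\le\sigma<j$, $q\ge0$ and $\Gamma=\binom{sM}{M}/\binom{jM}{M}$. Suppose that

$$\frac{(1-\alpha)\,\sigma}{2\sqrt{j(s-j)M}}+\Gamma q\le\alpha\Big(1-\frac\sigma j\Big). \tag{4}$$

The first term is read as $0$ if $\sigma=0$, and we require $j<s$ otherwise. Then for any points $(y_A)$ in $\Theta$ there is $x^*\in\Theta$ such that

$$d(x^*,z)\le\rho(r)$$

for every $(\sigma,q)$-supported ball $B(z,r)$ of admissible radius. The point $x^*$ can be chosen as a universally measurable function of $(y_A)$.

**Remark 3.3.**

1. With $M=1$, $j=s$, $\sigma=0$ and $q=\alpha$, a ball is supported when it contains a fraction $1-\alpha$ of the points. This is the situation behind (1). The new feature is that $\sigma$ may have order $s\min\{1,\alpha\sqrt M\}$.
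2. Balancing directions at an optimal center is a classical idea, used in Jung-type theorems (Lang and Schroeder, 1997). Milentijević and Schmid (2026) use it to prove a Euclidean ball inflation theorem, related to the dimension-free Helly theorem of Adiprasito et al. (2020). We randomly reweight the directions and control the result by the smoothness argument for martingales of Pisier (1975). See Mendel and Naor (2013) for other nonlinear martingale inequalities.

The next lemma shows that the ball around the true parameter is supported with high probability.

**Lemma 3.4 (Fractional deletion).** Let $\xi_1,\dots,\xi_{sM}$ be independent. For $A\in\mathcal A$, let $E_A$ be an event determined by $(\xi_c)_{c\in A}$, with $\mathbb P(E_A)\le p$. Let $\sigma>0$ and $v>1$. With probability at least $1-e^{-\sigma(v-1)}$, there is $a\ge0$ with $\sum_ca(c)\le\sigma$ and

$$\frac1{|\mathcal A|}\,\#\{A:\ E_A\text{ occurs and }a(A)<1\}\le v\,e^{v+M}p .$$

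This is a fractional form of the deletion method (Janson and Ruciński, 2004). Its proof eliminates one variable at a time, as in the capacity arguments of Gurvits (2008).

We now state the main theorem.

**Theorem 3.5 (Boosting a weak estimator).** Let $\alpha\in(0,1/2)$, $0<p\le\alpha/e$ and $n=km$.

**(a)** There is an estimator $\widehat\theta$, not depending on $\epsilon$, such that for every admissible $\epsilon$ satisfying (3),

$$\mathbb P\big[d(\widehat\theta,\theta)>\rho(\epsilon)\big]\le\exp\Big(-k\max\Big\{\psi(\alpha,p),\ \frac{\Psi}{40}\Big\}\Big).$$

**(b)** If $k\to\infty$ and $\alpha^2\min(m,L)\to\infty$, the estimator can be chosen so that this probability is at most $p^{(1-o(1))k}$.

**Remark 3.6.** Part (a) is never weaker than (1), and needs no localization assumption when $\kappa>0$. Its proof also gives the bound $e^{-k\psi}$ for $\alpha/e<p<\alpha$. For $L\le\min(m,\alpha^{-2})$, the order of the exponent improves from $\alpha L$ to $\alpha L^{3/2}$. The gain appears only when $\min(m,L)$ is large.

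**Algorithm 1 (Boosting by fractional deletion).** The input is the data and parameters $M,s,j,\sigma,q$ satisfying (4) and $sM\lceil m/M\rceil\le n$.

1. Form $sM$ disjoint cells of $\lceil m/M\rceil$ observations each.
2. For each $A\in\mathcal A$, let $y_A$ be the weak estimator computed from the first $m$ observations in the cells of $A$.
3. Return the point $x^*$ of Lemma 3.2.

The parameters are chosen in Appendix B. We make no claim that Step 3 can be computed efficiently.

**Theorem 3.7 (Optimality).** Let $m\ge1$, $\alpha\in(0,1/2)$, $0<p\le\alpha/e$ and $k\ge\alpha^{-1}\log(1/\alpha)$. There are finitely many distributions $P_z$, parameters $\theta_z$ in a Euclidean space, a radius $\epsilon>0$ and an $m$-sample rule with the following properties. The rule satisfies (3) under every $P_z$. Every estimator $\widetilde\theta$ based on $km$ i.i.d. observations satisfies

$$\max_zP_z^{km}\big[\|\widetilde\theta-\theta_z\|>C_\alpha\epsilon\big]\ge\exp(-7200\,k\Psi).$$

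There is also such a family on the real line for which the lower bound is $p^k/2$, for every $k\ge1$.

Thus Theorem 3.5(a) has the optimal order, and Theorem 3.5(b) has the optimal leading constant. The case $m=1$ shows that no method using only the $k$ disjoint-block estimators can improve the order $\alpha L$.

## 4 Statistical applications

### 4.1 Sample size for a prescribed loss of accuracy

Let $\kappa\le0$ and $\eta\in(0,1]$. Choose $\alpha$ with $C_\alpha=1+\eta$, so that $\alpha\asymp\sqrt\eta$, and suppose $p\le\alpha/e$. We ask how many observations guarantee radius $(1+\eta)\epsilon$ with probability $1-\delta$ in the worst case. By Theorems 3.5 and 3.7, as $\delta\to0$ the answer is

$$n\asymp\frac{m\log(1/\delta)}{L\min\{1,\sqrt{\eta\min(m,L)}\}},$$

with universal implied constants. Aggregating disjoint blocks requires order $m\log(1/\delta)/(L\sqrt\eta)$.

Small values of $\eta$ matter when the error concentrates near a typical size $\epsilon_0$, as often happens in high dimension. Suppose that $m\ge D$ and

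$$\mathbb P\big[d(\widehat\theta_I,\theta)>(1+t)\epsilon_0\big]\le e^{-Dt^2}\qquad(0<t\le1).$$

Take $t=\eta=D^{-1/3}$ with $D$ large. Then $L\asymp D^{1/3}$ and $\alpha\sqrt L\asymp1$. At radius $(1+3D^{-1/3})\epsilon_0$, Theorem 3.5 gives an exponent of order $kD^{1/3}$. At the same radius, (1) gives only $O(kD^{1/6})$.

### 4.2 Contaminated data

The guarantee behind (1) allows at most $\alpha k$ corrupted observations, since each can spoil a block. Algorithm 1 allows more when $\alpha$ is small and $\min(m,L)$ is large.

**Corollary 4.1.** In Theorem 3.5, suppose that $k>40$ and $\min(m,L)>200$. There is an estimator whose error exceeds $\rho(\epsilon)$ with probability at most $e^{-k\Psi/60}$, even if an adversary who sees the data replaces up to

$$\frac k{25}\min\Big\{1,\ \alpha\sqrt{\min(m,L)}\Big\}$$

observations.

## 5 Conclusion

At radius $C_\alpha\epsilon$, the best worst-case boosting exponent over CAT(0) spaces has order $\Psi$, and the upper bound extends to positive curvature bounds. Two questions remain open.

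1. What is the sharp constant when $\alpha^2\min(m,L)$ stays bounded? Our constants $1/40$ and $7200$ are far apart.
2. Can the order $\Psi$ be attained in polynomial time, with few evaluations of the weak estimator?

## Appendix A. Preliminaries

A CAT($\kappa$) space with $\kappa\le0$ is CAT(0). After rescaling, we may therefore assume $\kappa\in\{0,1\}$. Facts (F1)–(F3) are from Bridson and Haefliger (1999), II.1.7, II.2.4–2.6, II.3.6 and II.3.19.

**(F1)** Alexandrov angles are at most the corresponding comparison angles, for triangles of perimeter less than $2\pi$ when $\kappa=1$. Suppose $z\ne y$, with $d(y,z)<\pi$ when $\kappa=1$. Along a unit-speed geodesic leaving $y$ at angle $\varphi$ to $[y,z]$, the function $d(\cdot,z)$ has right derivative $-\cos\varphi$ at $y$.

**(F2)** The completed tangent cone at each point is CAT(0), and directions of geodesics are dense among its unit vectors. Write $\langle u,v\rangle=|u||v|\cos\angle(u,v)$. For a unit vector $u$,

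$$\langle u,v\rangle=\lim_{t\to\infty}\big(t-d(tu,v)\big),$$

so $v\mapsto\langle u,v\rangle$ is concave and $1$-Lipschitz.

**(F3)** Balls are convex, provided their radius is less than $\pi/2$ when $\kappa=1$. A nonempty closed convex subset of such a ball has a point $y$ nearest to the center $z$. Every point $y'$ of that subset satisfies

$$d(z,y')^2\ge d(z,y)^2+d(y,y')^2\quad(\kappa=0),$$

$$\cos d(z,y')\le\cos d(z,y)\,\cos d(y,y')\quad(\kappa=1).$$

**(F4)** A family of such balls with the finite intersection property has a common point. Indeed, fix one ball, with center $z$. For each finite subfamily containing that ball, take the point of the intersection nearest to $z$. The distances to $z$ increase with the subfamily and are bounded by the fixed radius. By (F3) these points form a Cauchy net, and its limit lies in every ball.

We also use the principle of Ekeland (1974). If $G:\Theta\to\mathbb R$ is continuous and bounded below, $y_0\in\Theta$ and $\lambda>0$, there is $y$ with $G(y)\le G(y_0)$ and $G(y')\ge G(y)-\lambda d(y,y')$ for all $y'$.

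## Appendix B. Deferred proofs

### B.1 Proofs in Section 3

**Lemma B.1 (Martingale inequality in a cone).** Let $u_1,\dots,u_J$ be unit vectors in a complete CAT(0) Euclidean cone. For $\mu\in[0,\infty)^J$, put

$$N(\mu)=\sup_{|v|\le1}\sum_i\mu_i\langle u_i,v\rangle .$$

Let $\nu^0,\dots,\nu^M$ be a martingale in $[0,\infty)^J$ on a finite probability space, with $\nu^0$ deterministic. Let $\mu^1,\dots,\mu^M$ be predictable vectors in $[0,\infty)^J$. Then

$$\mathbb E N(\nu^M)^2\le N(\nu^0)^2+\sum_{l=1}^M\mathbb E\|\nu^l-\mu^l\|_1^2 .$$

Moreover, if $N(\nu)\ge\beta>0$ for every probability vector $\nu$, then some unit vector $v$ has $\langle u_i,v\rangle\ge\beta$ for all $i$.

*Proof.* Optimizing over $|v|$ gives

$$N(\mu)^2=\sup_v\Big\{2\sum_i\mu_i\langle u_i,v\rangle-|v|^2\Big\}.$$

By (F2) and the CAT(0) inequality for $|v|^2$, the expression in braces is strongly concave. It has a maximizer $v_\mu$, and its value at any $v$ is at most $N(\mu)^2-d(v,v_\mu)^2$. Also $|v_\mu|=N(\mu)$ and $\sum_i\mu_i\langle u_i,v_\mu\rangle=N(\mu)^2$.

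Let $\lambda_\mu(x)=2\sum_ix_i\langle u_i,v_\mu\rangle$. For $\mu,\mu'\ge0$,

$$0\le N(\mu')^2-N(\mu)^2-\lambda_\mu(\mu'-\mu)\le\|\mu'-\mu\|_1^2. \tag{5}$$

The left inequality follows by taking $v=v_\mu$ in the supremum for $\mu'$. For the right one, the Lipschitz property bounds the middle expression by

$$\sup_v\big\{2\|\mu'-\mu\|_1\,d(v,v_\mu)-d(v,v_\mu)^2\big\}\le\|\mu'-\mu\|_1^2.$$

Apply the right inequality in (5), and then the left one, both with $\mu=\mu^l$. Conditionally on the past,

$$\begin{aligned}\mathbb E_{l-1}N(\nu^l)^2&\le N(\mu^l)^2+\lambda_{\mu^l}(\nu^{l-1}-\mu^l)+\mathbb E_{l-1}\|\nu^l-\mu^l\|_1^2\\&\le N(\nu^{l-1})^2+\mathbb E_{l-1}\|\nu^l-\mu^l\|_1^2 .\end{aligned}$$

Summing proves the first claim.

For the second, let $\nu$ minimize $N$ over probability vectors. The right inequality in (5) forces $\lambda_\nu(e_i-\nu)\ge0$ for each $i$. Hence $\langle u_i,v_\nu\rangle\ge N(\nu)^2$, and $v=v_\nu/|v_\nu|$ works. ∎

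**Proof of Lemma 3.2.** Consider finitely many supported balls $B_i=B(z_i,r_i)$ of admissible radii, with weights $a_i$ as in Definition 3.1. Write $\rho_i=\rho(r_i)$ and

$$\gamma=\frac{\alpha}{1-\alpha}=\sqrt{1-C_\alpha^{-2}} .$$

*Step 1: a random reweighting.* Fix a probability vector $\nu$ on the balls, and put $f(c)=\sum_i\nu_ia_i(c)$. Then $\sum_cf(c)\le\sigma$. Call the $jM$ cells with the smallest values of $f$ *light*, and let $f^*$ be the largest value on a light cell. Each other cell has $f\ge f^*$, so

$$\sum_{c\text{ light}}f(c)^2\le f^*\big(\sigma-(s-j)Mf^*\big)\le\frac{\sigma^2}{4(s-j)M}. \tag{6}$$

If $\sigma=0$, the sum is zero.

Let $\Pi$ be a uniformly random partition of the light cells into $M$ ordered groups of size $j$. Given $\Pi$, draw $c_1,\dots,c_M$ independently and uniformly, one from each group. The set $A=\{c_1,\dots,c_M\}$ is uniform among $M$-element sets of light cells. Its law is therefore at most $\Gamma$ times the uniform law on $\mathcal A$.

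Put $g_i=(1-a_i(A))_+$. Then $\mathbb E[g_i\mid\Pi]\ge1-\sigma/j>0$. Define

$$\nu_i^l=\nu_i\,\frac{\mathbb E[g_i\mid\Pi,c_1,\dots,c_l]}{\mathbb E[g_i\mid\Pi]},\qquad 0\le l\le M .$$

This is a nonnegative martingale starting at $\nu$. Define $\mu^l$ by the same formula, but omit the term $a_i(c_l)$ from $a_i(A)$ in the numerator. Then $\mu^l$ depends only on $\Pi,c_1,\dots,c_{l-1}$, and

$$\|\nu^l-\mu^l\|_1\le\frac{f(c_l)}{1-\sigma/j}.$$

Set

$$V=\sum_l\mathbb E\|\nu^l-\mu^l\|_1^2,\qquad b=\mathbb E\sum_i\nu_i^M\mathbf 1\{y_A\notin B_i\}.$$

We have $\sum_l\mathbb Ef(c_l)^2=j^{-1}\sum_{c\text{ light}}f(c)^2$, and $g_i\le\mathbf 1\{a_i(A)<1\}$. So (6) and Definition 3.1 give

$$\sqrt V\le\frac1{1-\sigma/j}\cdot\frac{\sigma}{2\sqrt{j(s-j)M}},\qquad b\le\frac{\Gamma q}{1-\sigma/j}.$$

By (4),

$$(1-\alpha)\sqrt V+b\le\alpha,\qquad\text{or equivalently}\qquad\sqrt V\le\gamma-(1+\gamma)b. \tag{7}$$

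For any unit vectors $u_i$ in a complete CAT(0) cone, Lemma B.1 gives

$$\mathbb EN(\nu^M)\le N(\nu)+\sqrt V. \tag{8}$$

*Step 2: any two of the balls meet.* Apply Step 1 to two balls with $\nu=(1/2,1/2)$. Use the cone $\mathbb R$ with $u_1=1$ and $u_2=-1$, so that $N(\mu)=|\mu_1-\mu_2|$. If the balls were disjoint, (8) would give

$$b\ge\mathbb E\min(\nu_1^M,\nu_2^M)\ge\frac{1-\sqrt V}2 .$$

Then $(1-\alpha)\sqrt V+b\ge1/2$, contradicting (7).

*Step 3: finitely many balls.* Put $t_i=1$ if $\kappa=0$, and $t_i=\pi-2\rho_i>0$ if $\kappa=1$. Let

$$G(y)=\max_i\frac{d(y,z_i)-\rho_i}{t_i}.$$

We show that $\inf G\le0$. Order the balls so that $r_1$ is smallest.

When $\kappa=1$, every admissible $r$ satisfies $2r+\rho(r)<\pi$. This is clear for $r\le\pi/4$. Otherwise $r<1$ and $\sin\rho(r)<(\sin r)/r<0.901<\sin2$, so $\rho(r)<\pi-2$. Step 2 now gives $d(z_1,z_i)\le2r_i<\pi-\rho_i$. Thus $G(z_1)<1$ when $\kappa=1$.

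Suppose that $g=\inf G>0$, and take any $y$ with $G(y)\le G(z_1)$. Call $i$ *active* if it attains the maximum defining $G(y)$. For active $i$, the distance $d_i=d(y,z_i)$ lies in the fixed compact interval

$$[\rho_i+gt_i,\ \rho_i+G(z_1)t_i].$$

This interval is contained in $(\rho_i,\infty)$ if $\kappa=0$, and in $(\rho_i,\pi-\rho_i)$ if $\kappa=1$.

For $x\in B_i$, let $\varphi$ be the comparison angle at $y$ between $x$ and $z_i$. If $\kappa=0$, then $\varphi$ is acute and $\sin\varphi\le r_i/d_i$. If $\kappa=1$, the triangle has perimeter at most $2(d_i+r_i)<2\pi$, and

$$\cos r_i\le\cos d_i\cos d(y,x)+\sin d_i\sin d(y,x)\cos\varphi .$$

Since $\cos r_i>|\cos d_i|$, the angle is acute, and Cauchy–Schwarz gives $\sin\varphi\le\sin r_i/\sin d_i$. In both cases there is $\gamma'>\gamma$, independent of $y$, $i$ and $x$, with $\cos\varphi\ge\gamma'$.

Let $u_i$ be the direction from $y$ to $z_i$. Apply Step 1 to any probability vector $\nu$ on the active balls. Test $N(\nu^M)$ with the direction from $y$ to $y_A$, or with $0$ if $y_A=y$. By (F1),

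$$N(\nu^M)\ge\sum_i\nu_i^M\big(\gamma'-(1+\gamma')\mathbf 1\{y_A\notin B_i\}\big).$$

Take expectations and use (8) and (7). Since $b\le\alpha<1/2$,

$$N(\nu)\ge\gamma'-(1+\gamma')b-\sqrt V\ge(\gamma'-\gamma)(1-b)\ge\frac{\gamma'-\gamma}2=:\beta .$$

By Lemma B.1 and (F2), some geodesic leaving $y$ has a direction $v$ with $\langle u_i,v\rangle\ge\beta/2$ for every active $i$. By (F1), $G$ decreases along it at initial rate at least $\beta/(2\pi)$. This holds at every $y$ with $G(y)\le G(z_1)$, which contradicts Ekeland's principle with $\lambda=\beta/(4\pi)$. Hence $\inf G\le0$.

*Step 4: all balls.* Consider the balls $B(z,\rho(r)+\tau)$, where $B(z,r)$ is supported, $r$ is admissible and $\tau>0$. If $\kappa=1$, require also $\rho(r)+\tau<\pi/2$. By Step 3 this family has the finite intersection property, so (F4) gives $x^*$. If the family is empty, any point will do.

For measurability, note that the conclusion is a conjunction of conditions of the form

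$$\max_{A\in\mathcal A'}d(y_A,z)<r\ \Longrightarrow\ d(x^*,z)\le\rho(r).$$

Here $\mathcal A'$ ranges over the subfamilies whose inclusion in a ball makes it supported. The strict inequality is allowed because $\rho$ is continuous and the admissible range is open. Each condition defines a closed set of pairs $((y_A),x^*)$. A closed subset of a product of Polish spaces with nonempty sections has a universally measurable selection, by the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1). ∎

**Proof of Lemma 3.4.** Consider a multilinear polynomial $F(w)=\sum_SF_S\prod_{c\in S}w_c$. Suppose each coefficient $F_S$ is bounded, nonnegative and determined by $(\xi_c)_{c\in S}$. Put

$$Z(F)=\inf_{0<w_c\le1}\ \frac{e^{F(w)}}{\prod_cw_c}.$$

We claim that

$$\mathbb EZ(F)\le\exp\big(\mathbb EF(e,\dots,e)\big). \tag{9}$$

Write $F=F_0(w')+w_1F_1(w')$, where $w'$ collects the other variables. The polynomial $F_0$ does not depend on $\xi_1$. For $x\ge0$, the choice $w_1=\min(1,1/x)$ gives $e^{w_1x}/w_1\le1+ex$. Integrating over $\xi_1$ alone,

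$$\mathbb E_{\xi_1}Z(F)\le\inf_{w'}\frac{e^{F_0(w')}\big(1+e\,\mathbb E_{\xi_1}F_1(w')\big)}{\prod_{c\ne1}w_c}\le Z\big(F_0+e\,\mathbb E_{\xi_1}F_1\big).$$

The last polynomial has the same properties and one fewer variable, so (9) follows by induction.

Apply (9) to

$$F(w)=\frac{\sigma}{e^Mp\,|\mathcal A|}\sum_A\mathbf 1_{E_A}\prod_{c\in A}w_c .$$

Then $\mathbb EZ(F)\le e^\sigma$. By Markov's inequality, with probability at least $1-e^{-\sigma(v-1)}$ there is $w$ with

$$F(w)+\sum_c\log(1/w_c)<\sigma v .$$

Both terms are nonnegative. Put $a(c)=v^{-1}\log(1/w_c)$, so that $\sum_ca(c)\le\sigma$. If $a(A)<1$, then $\prod_{c\in A}w_c>e^{-v}$. The bound $F(w)<\sigma v$ now gives the claim. ∎

**Proof of Theorem 3.5.** Apply Lemma 3.4 to the cells of Algorithm 1, with $E_A=\{d(y_A,\theta)>\epsilon\}$. Together with Lemma 3.2, it gives

$$\mathbb P\big[d(\widehat\theta,\theta)>\rho(\epsilon)\big]\le e^{-\sigma(v-1)}\qquad\text{whenever }v>1\text{ and } ve^{v+M}p\le q. \tag{10}$$

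Write $\mu=\min(m,L)$ and $u=\min\{1,\alpha\sqrt\mu\}$, so that $\Psi=Lu$.

*(a)* First take $M=1$, $s=j=k$, $\sigma=0$ and $q=\alpha$. The ball $B(\theta,\epsilon)$ is supported unless more than $\alpha k$ of the independent block estimators miss it. Chernoff's bound gives failure probability at most $e^{-k\psi}$. This proves (a) when $\psi\ge\Psi/40$.

Since $L\ge1$,

$$\psi\ge\alpha(L-1+e^{-L})\ge\frac{\alpha L}e\ge\frac{\Psi}{e\sqrt\mu}.$$

So in the remaining case $\mu>200$, and it suffices to attain $e^{-k\Psi/40}$. If $k\le40$, a single weak estimator does so, because $\rho(\epsilon)\ge\epsilon$ and $p\le e^{-L}$.

For $k>40$ and $\mu>200$, choose

$$M=\lfloor\mu/8\rfloor,\quad j=\lfloor4k/9\rfloor,\quad s=2j,\quad\sigma=\frac{j\,\alpha\sqrt M}{1+2\alpha\sqrt M},\quad q=\frac{\alpha}{2\cdot4^M},\quad v=\frac L2. \tag{11}$$

The cells fit, because $M\lceil m/M\rceil\le m+M\le9m/8$. Whenever $s\le2j$,

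$$\Gamma\le\prod_{i<M}\frac{2jM-i}{jM-i}\le\binom{2M}M\le4^M .$$

Thus $\Gamma q\le\alpha/2$. Also $\frac\sigma j\big(\frac1{2\sqrt M}+\alpha\big)=\frac\alpha2$, so (4) holds. The condition in (10) follows from

$$L\,e^{L/2}(4e)^{L/8}\le e^L\qquad(L>200).$$

Finally $j\ge0.4k$, $\sqrt M\ge0.34\sqrt\mu$ and $v-1\ge0.49L$. Hence

$$\sigma\ge ju/5\ge0.08\,ku,\qquad\sigma(v-1)\ge0.039\,k\Psi>k\Psi/40. \tag{12}$$

*(b)* Take $M=\lceil\sqrt\mu/\alpha\rceil$. Then $M=o(\mu)$ and $\alpha^2M\to\infty$. Let

$$s=\Big\lfloor \frac n{M\lceil m/M\rceil}\Big\rfloor=(1-o(1))k .$$

Fix $\zeta\in(0,1/2)$ and set

$$j=\lceil(1-\zeta)s\rceil,\quad\sigma=(1-\zeta)j,\quad q=\frac{\alpha\zeta}{2\cdot4^M},\quad v=(1-\zeta)L .$$

The first term of (4) is $O_\zeta(M^{-1/2})=o(\alpha)$, and $\Gamma q\le\alpha\zeta/2$. So (4) eventually holds. Since $M=o(L)$, the condition in (10) eventually holds too. The resulting exponent is at least $(1-\zeta)^3(1-o(1))kL$.

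Let $\zeta\to0$ slowly. It remains to note that $\log(1/p)=L+\log(1/\alpha)=(1+o(1))L$, because $\alpha^2L\to\infty$. ∎

**Proof of Theorem 3.7.** For the last claim, take two real parameters more than $2C_\alpha\epsilon$ apart. Each observation is erased with probability $p^{1/m}$, and otherwise equals the parameter. Returning an unerased observation, when there is one, satisfies (3). With probability $p^k$ all $km$ observations are erased. So every estimator fails with probability at least $p^k/2$ for one of the two parameters.

Let $\ell=\min(m,\lfloor L\rfloor)$, and note that $\Psi\ge L\min\{1,\alpha\sqrt\ell\}$. If $\alpha\sqrt\ell\ge1/100$, then $\log(1/p)\le L+\log(100\sqrt L)\le6L$. Hence $p^k/2\ge e^{-7kL}\ge e^{-700k\Psi}$, which suffices.

Assume now that $\alpha\sqrt\ell<1/100$. Let $H$ be the power of two with

$$\frac{\sqrt\ell}{8\alpha}<H\le\frac{\sqrt\ell}{4\alpha}.$$

Then $\ell/H<8\alpha\sqrt\ell<0.08$.

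*Step 1: the parameters.* Take a complete binary tree with $H$ leaves, and number its levels upward from the leaves at level $0$. Level $h$ has $H_h=H/2^h$ nodes. We use the levels $0\le h\le h_*$, where $3^{h_*}\le\ell<3^{h_*+1}$. They exist because $2^{h_*}\le\ell<H/2$.

For a leaf $z$, let $z_h$ be its ancestor at level $h$. In $\bigoplus_{h\le h_*}\mathbb R^{H_h}$, put

$$\theta_z=\Big(\omega_h\big(e_{z_h}-H_h^{-1}\mathbf 1\big)\Big)_{h\le h_*},\qquad\omega_h^2=\tfrac14\big(\tfrac34\big)^h .$$

These vectors have mean zero and a common norm $R$, with $1/5\le R^2\le1$. Set $\epsilon^2=R^2-\frac43\alpha^2$. Since $\frac43\alpha^2>1-C_\alpha^{-2}$, we have $C_\alpha\epsilon<R$. For any $y$, the average of $\|y-\theta_z\|^2$ over $z$ is $R^2+\|y\|^2$. Hence

$$\max_z\|y-\theta_z\|>C_\alpha\epsilon\quad\text{for every }y. \tag{13}$$

*Step 2: a rule based on $\ell$ leaves.* Given $\ell$ leaves, with repetitions allowed, call a node at level $h\le h_*$ *heavy* if at least $3^h$ of them descend from it. Let $S_h$ be the set of heavy nodes at level $h$.

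Every sampled leaf is heavy. If its highest heavy ancestor has level $h$, that ancestor has fewer than $3^{h+1}$ sampled descendants. Therefore $\ell\le\sum_h3^{h+1}|S_h|$, and

$$W:=\sum_h\frac{\omega_h^2|S_h|}{H_h^2}=\sum_h\frac{3^h|S_h|}{4H^2}\ge\frac{\ell}{12H^2}\ge\frac43\alpha^2 .$$

Define

$$T=-\Big(\frac{\omega_h}{H_h}\Big(\mathbf 1_{S_h}-\frac{|S_h|}{H_h}\mathbf 1\Big)\Big)_{h\le h_*}.$$

Then $\|T\|^2\le W$. If $z$ has no heavy ancestor, including itself, then $\langle\theta_z,T\rangle=W$. In that case

$$\|T-\theta_z\|^2\le R^2-W\le\epsilon^2. \tag{14}$$

*Step 3: the distributions.* For leaves $x,z$, put $a_z(x)=3^{-h}$ if their lowest common ancestor has level $h\le h_*$, and $a_z(x)=0$ otherwise. Then

$$\sum_xa_z(x)\le1+\sum_{h\ge1}2^{h-1}3^{-h}=2 .$$

An observation is a pair $(\chi,x)$, where the flag $\chi$ is Bernoulli with mean $\tau=\min(1,16L/m)$. Under $P_z$, the leaf $x$ is uniform if $\chi=0$. If $\chi=1$, it has probability $e^{-7La_z(x)}/(HZ)$, where the normalizing constant satisfies $1/2\le Z\le1$.

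The weak estimator computes $T$ from the first $\ell$ flagged leaves among its $m$ observations. If fewer than $\ell$ are flagged, it uses the first $\ell$ leaves. Such a shortage is impossible if $\tau=1$. Otherwise it has probability at most $2^\ell(1-\tau/2)^m\le e^{-7L}$.

A flagged leaf descends from $z_h$ with probability at most $2^{h+1}e^{-7L/3^h}/H$. Given the flags, and with no shortage, the probability that $z$ has a heavy ancestor is at most

$$\sum_h\binom{\ell}{3^h}\Big(\frac{2^{h+1}}H\Big)^{3^h}e^{-7L}\le e^{-7L}\sum_h\Big(\frac{2e\ell}H\Big)^{3^h}\le88\,\alpha\sqrt\ell\,e^{-7L}.$$

With a shortage, the same bound holds without the factor $e^{-7L}$. By (14), the weak estimator fails with probability at most

$$176\,\alpha\sqrt L\,e^{-7L}\le\alpha e^{-L}=p .$$

So (3) holds under every $P_z$.

*Step 4: the lower bound.* Let $Q$ be the law with the same flag and an independent uniform leaf. Put $Y_z=\sum_{i\le n}\chi_ia_z(x_i)$. Since $Z\le1$, we have $dP_z^n/dQ^n\ge e^{-7LY_z}$. By (13) and Jensen's inequality, every estimator satisfies

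$$\sum_zP_z^n\big[\|\widetilde\theta-\theta_z\|>C_\alpha\epsilon\big]\ge\mathbb E_Q\min_ze^{-7LY_z}\ge\exp\Big(-7L\,\mathbb E_Q\max_zY_z\Big).$$

Under $Q$, the summands of $Y_z$ are independent, lie in $[0,1]$ and have mean at most $2\tau/H$. Also $\tau n\le32k\ell$. Therefore

$$\mathbb E_Q\max_zY_z\le\log\sum_z\mathbb E_Qe^{Y_z}\le\log H+\frac{4\tau n}H\le\log H+1024\,k\alpha\sqrt\ell .$$

Finally $H\le\alpha^{-2}$, so the assumption on $k$ gives $\log H\le2k\alpha$. Dividing the sum over $z$ by $H$, we find that some $P_z$ has failure probability at least

$$\exp\big(-7200\,k\alpha L\sqrt\ell\big)\ge\exp(-7200\,k\Psi).\qquad∎$$

### B.2 Proofs in Section 4

**Proof of Corollary 4.1.** Run Algorithm 1 with the parameters (11). Apply Lemma 3.4 to the uncorrupted data with $\sigma/2$ in place of $\sigma$, and add weight $1$ to every cell containing a replaced observation.

By (12), the added weight is at most $ku/25\le\sigma/2$, so the total weight is at most $\sigma$. A set $A$ of weight less than $1$ contains no corrupted cell. Hence $B(\theta,\epsilon)$ is $(\sigma,q)$-supported for the corrupted data, except with probability

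$$e^{-\sigma(v-1)/2}\le e^{-k\Psi/60}.$$

Lemma 3.2 completes the proof. ∎
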